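# Tensorized Random Projections in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of order $N$ in the tensor train (TT) or CP format is described by $O(N)$ numbers when its rank and mode size are bounded. The known random projections nevertheless need time at least quadratic in $N$ to embed it. We construct a data-oblivious map whose cost is nearly linear in $N$. It has $O(\varepsilon^{-2}\log(1/\delta))$ coordinates, and with probability $1-\delta$ it preserves the distance between two low rank tensors up to a factor $1\pm\varepsilon$ and an additive error of $\gamma$ times their norm. Its running time is $N$ times a polynomial in the rank, the mode size, $1/\varepsilon$ and $\log(N/\delta\gamma)$.

The map is nonlinear. It subsamples one mode at a time and reweights the sample through a polar decomposition. Using Lieb's concavity theorem, we show that the distortion of a whole sweep of these steps does not depend on the number of modes. In contrast, every linear expected isometry that is evaluated along a contraction tree needs nearly quadratic time to have small variance, already on inputs of TT rank two.

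## 1 Introduction

The Johnson-Lindenstrauss (JL) lemma [12] replaces $m$ high-dimensional points by points in dimension $O(\varepsilon^{-2}\log m)$ with almost the same pairwise distances. Its value in algorithms depends on the cost of the embedding. For vectors stored explicitly, fast transforms make this cost nearly linear in the size of the input [2].

Tensors of high order cannot be stored explicitly. In the TT format [15], a tensor with $N$ modes of size $d$ and rank $r$ is given by $O(Ndr^2)$ numbers. Rakhshan and Rabusseau [17] proposed to embed such an input through its inner products with $k$ random tensor trains of rank $R$. They bounded the relative variance of the squared norm by $(3(1+2/R)^{N-1}-1)/k$. The exponential factor disappears when $R$ is proportional to $N$, and this rank is necessary for their Gaussian construction [4].

The same factor $N$ appears in the other known sketches, for a common reason. A sketch compresses its intermediate results about $N$ times. Each compression to $R$ coordinates perturbs the norm with variance about $1/R$, and these variances add up. There are therefore $N$ intermediate results of size at least $N$. We ask whether a low rank tensor can instead be embedded in time nearly proportional to the length of its description.

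We show that it can, by giving up linearity. When a mode is subsampled, we reweight the sample so that two properties hold at once. The Gram matrix of the modes already processed is preserved exactly, and the weight given to each block of coordinates is correct on average. The error made at one step can then be charged to the decrease of a potential. The total decrease of this potential is bounded by the squared distance between the inputs, however many steps are taken.

**Summary of contributions.** We introduce the calibrated sweep and prove bounds on its bias and its tails that are independent of the order of the tensor (Theorem 1). Iterating it $\lceil\log_2N\rceil$ times gives an oblivious embedding that runs in time
$$\tilde O\big(Ndr^3+Nr^5\varepsilon^{-2}+r^2\varepsilon^{-4}\big)$$
on every input of TT or CP rank $r$ (Theorem 2). No assumption is made on the conditioning of the cores or on correlations between modes. The additive error $\gamma$ enters the cost only through $\log(1/\gamma)$. To our knowledge, this is the first such embedding whose cost is subquadratic in $N$. Proposition 3 shows that the quadratic barrier is real for linear sketches of the usual kind.

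**Related work.** Ahle et al. [1] obtained a polynomial dependence on $N$ by merging modes along a binary tree, with width $\tilde O(N/\varepsilon^2)$ at each node. Their method can be accelerated for tensor powers, where all factors are equal [18]. Ma and Solomonik [14] optimize the cost of Gaussian tensor network embeddings. Recent work gives subspace and trace estimation guarantees for random tensor trains [3, 4, 5], again with rank proportional to $N$. All these maps are linear.

We use the binary tree of [1] and the Kronecker version of the subsampled Hadamard transform [1, 2, 9]. Reweighting a sample to match a known total is called calibration in survey sampling [8]. Our analysis relies on Lieb's concavity theorem [13], in the variational form of Pusz and Woronowicz [16], and the energy we use is of the type studied in the theory of noncommutative Dirichlet forms [6]. The passage from expectations to tails adapts the midpoint and stopping arguments of John [10] and John and Nirenberg [11]. The matrix-valued calibration step and its potential analysis are the new ingredients.

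## 2 Preliminaries

### 2.1 Notations

All spaces are real and finite-dimensional, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $P\preceq Q$ if $Q-P$ is positive semidefinite (PSD). The *polar factor* of a matrix $M$ is the partial isometry $U$ with $M=U(M^\top M)^{1/2}$ and $\ker U=\ker M$. The letters $c,C$ denote absolute constants, and $\tilde O$ hides powers of $\log(Ndr/\varepsilon\delta\gamma)$. Running times count exact arithmetic operations, and the SVD of an $r\times r$ matrix is charged $O(r^3)$.

### 2.2 Tensors

A tensor $\mathcal X\in\mathbb R^{d\times\cdots\times d}$ of order $N$ has *TT rank* at most $r$ if
$$\mathcal X_{i_1,\dots,i_N}=\mathcal G^1[i_1]\,\mathcal G^2[i_2]\cdots\mathcal G^N[i_N]$$
for matrices $\mathcal G^n[i]$ with at most $r$ rows and columns. A CP decomposition of rank $r$ is a TT decomposition with diagonal inner cores. A *fiber* along a mode is a vector obtained by fixing all other indices. If consecutive modes of $\mathcal X$ are merged, the fibers along the merged mode span a space of dimension at most $r^2$.

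For a set $S$ of modes, let $\mathcal X_{(S)}$ be the matricization whose rows are indexed by $S$. The *marginal* of $\mathcal X$ on $S$ is $\mathcal X_S=\mathcal X_{(S)}\mathcal X_{(S)}^\top$. The *affinity* of two tensors on $S$ is
$$\alpha_S=\operatorname{tr}\big((\mathcal X_S)^{1/2}(\mathcal X'_S)^{1/2}\big).$$

### 2.3 Johnson-Lindenstrauss Transform

Let $\Omega$ have $k\ge C\varepsilon^{-2}\log(2/\delta)$ rows and independent $\mathcal N(0,1/k)$ entries. For each fixed $x$, we have $\|\Omega x\|=(1\pm\varepsilon)\|x\|$ with probability at least $1-\delta$ [7]. A random map is *oblivious* if it is drawn before the data are seen and is then applied to each input separately.

## 3 Calibrated Random Projections

We first describe how one mode is compressed. Let $H$ be its space, and let $A$ and $B$ be the spaces of all modes to its left and to its right. We view $\mathcal X\in A\otimes H\otimes B$ as a matrix $M$ with rows indexed by $A\otimes H$ and columns indexed by $B$.

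**Definition 1.** Partition the coordinates of $H$ into $K\ge2$ ordered blocks of size $R/2$. Let $M_i$ consist of the rows of $M$ in block $i$, and let $U_i$ be its polar factor. Put
$$P=M^\top M,\qquad P_i=M_i^\top M_i,\qquad P_{ij}=\frac12P+\frac{K-1}2\,(P_i-P_j).$$
The *calibrated step* draws a uniform ordered pair $i\ne j$ and replaces $M$ by
$$\begin{bmatrix}U_i\,P_{ij}^{1/2}\\[2pt] U_j\,P_{ji}^{1/2}\end{bmatrix},$$
which is a tensor in $A\otimes\mathbb R^R\otimes B$. If $P_{ij}$ or $P_{ji}$ is not PSD, the output is $0$.

The *calibrated sweep* $\Phi$ applies this step to every mode, from the last to the first, with independent pairs.

Ordinary subsampling would use $\frac K2P_i$ in place of $P_{ij}$. The two choices have the same average over $j\neq i$, but ours also satisfies $P_{ij}+P_{ji}=P$. A step never increases the norm, and it commutes with multiplication of the input by a real scalar.

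**Definition 2.** Let $R$ be a power of two. The *calibrated random projection* $f$ of width $R$ into $\mathbb R^k$ is defined as follows.

1. Pad the modes with zeros to a common size that is the least power of two at least $\max(d,R)$. Append factors $e_1$ until the order is $2^T$, where $T=\lceil\log_2N\rceil$.
2. Perform $T$ independent rounds. In a round with mode size $D$:
   - multiply each mode by independent random signs and by the normalized Hadamard matrix;
   - merge the modes in adjacent pairs;
   - partition the $D^2$ coordinates of each merged mode uniformly at random into blocks of size $R/2$;
   - apply the calibrated sweep.
3. Multiply the resulting vector of $\mathbb R^R$ by a Gaussian matrix $\Omega$ with $k$ rows.

The map is oblivious, and its value depends only on the input tensor and not on the chosen decomposition. Only two blocks of each partition are used, so it suffices to store $R$ coordinates sampled without replacement.

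**Complexity.** Suppose that a round receives a tensor of TT rank at most $r$. We first make its cores left-orthogonal by QR factorizations [15] and apply the Hadamard transforms. This costs $O(Dr^2(r+\log D))$ per core. The merged cores are then left-orthogonal, and we do not form them.

During the sweep we keep the unprocessed cores left-orthogonal and the processed cores right-orthogonal, with a matrix $\Sigma$ of size at most $r\times r$ between them. The step commutes with isometries of $A$ and $B$, so it can be applied to the current merged core multiplied by $\Sigma$. In these coordinates $P=\Sigma^\top \Sigma$. Computing the $R$ sampled slices, the polar factors and the square roots costs $O(Rr^3)$. An LQ factorization of the new core restores the invariant at the same cost.

The TT rank never increases, and the number of cores halves in each round. Hence $f(\mathcal X)$ is computed in time
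$$O\big(N(d+R)\,r^2\,(r+\log(d+R))+kR\big).\tag{1}$$

## 4 Main Results

Let $\Pi_1,\dots,\Pi_K$ be the coordinate projectors of a partition. We call the partition *$\eta$-balanced* for a subspace $\mathcal U$ if
$$\frac{1-\eta}K\|u\|^2\le\|\Pi_iu\|^2\le\frac{1+\eta}K\|u\|^2\qquad\text{for all }u\in\mathcal U\text{ and all }i.$$
Our first theorem is the counterpart of the variance bound of [17]. The number of modes does not appear in its conclusions.

**Theorem 1.** *Let $0<\eta\le1/9$. Let $\mathcal X,\mathcal X'$ be tensors of the same shape and of any order. Suppose that the partition of each mode is $\eta$-balanced for a subspace containing the fibers of both tensors along that mode. Then the calibrated sweep has the following properties.*

*(i) For every outcome, $\|\Phi(\mathcal X)\|=\|\mathcal X\|$.*

*(ii) $\Big|\,\mathbb E\|\Phi(\mathcal X)-\Phi(\mathcal X')\|^2-\|\mathcal X-\mathcal X'\|^2\Big|\le50\eta^2\,\|\mathcal X-\mathcal X'\|^2$.*

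*(iii) Let $0<\gamma\le1$ and suppose that $a=10\eta\lceil\log_2(1/\eta\gamma)\rceil$ is at most $1/10$. If the tensors are not both zero, then for every integer $q\ge1$,*
$$\mathbb P\left(\left|\log\frac{\|\Phi(\mathcal X)-\Phi(\mathcal X')\|+\gamma\|\mathcal X\|}{\|\mathcal X-\mathcal X'\|+\gamma\|\mathcal X\|}\right|>6aq\right)\le4^{-q}.$$

Random partitions are balanced for low rank inputs, and this gives the main result.

**Theorem 2.** *Let $N\ge2$, let $\varepsilon,\delta,\gamma\in(0,1)$, and put $L=\log(2Ndr/\varepsilon\delta\gamma)$. There are $R=O(r^2\varepsilon^{-2}L^9)$ and $k=O(\varepsilon^{-2}\log(2/\delta))$ for which the following holds. For any two tensors $\mathcal X,\mathcal X'$ of order $N$, mode size $d$ and TT rank at most $r$, with probability at least $1-\delta$,*
$$\Big|\,\|f(\mathcal X)-f(\mathcal X')\|-\|\mathcal X-\mathcal X'\|\,\Big|\le\varepsilon\big(\|\mathcal X-\mathcal X'\|+\gamma\|\mathcal X\|\big).$$
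*Given a TT or CP decomposition of rank $r$, the vector $f(\mathcal X)$ is computed in time $\tilde O(Ndr^3+Nr^5\varepsilon^{-2}+r^2\varepsilon^{-4})$.*

Consider $m$ such tensors whose pairwise distances are at least $\gamma$ times their largest norm. Replacing $\varepsilon$ by $\varepsilon/2$ and $\delta$ by $\delta/m^2$ gives the usual JL property, with distortion $1\pm\varepsilon$ and $k=O(\varepsilon^{-2}\log(m/\delta))$. Nearest neighbor search and $k$-means clustering can then be run on the images. Without any separation assumption, homogeneity and polarization show that inner products are preserved up to $O(\varepsilon)\|\mathcal X\|\|\mathcal X'\|$.

To compare with linear maps, fix a rooted binary tree whose leaves are the $N$ modes. A linear map $g$ has *widths* $(R_v)$ on this tree if, for each node $v$, it factors as $g_v\circ(h_v\otimes I)$, where $h_v$ maps the modes below $v$ linearly to $\mathbb R^{R_v}$. Contracting $g$ with a rank one input along the tree writes $\sum_vR_v$ numbers.

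**Proposition 3.** *Let $d,N\ge2$, $0<\varepsilon<1$ and $N\ge C\log(N/\varepsilon)$. Let $g$ be a random linear map with widths $(R_v)$ such that $\mathbb E\|g(\mathcal X)\|^2=\|\mathcal X\|^2$ for all $\mathcal X$. If $\operatorname{Var}\|g(\mathcal X)\|^2\le\varepsilon^2\|\mathcal X\|^4$ for all $\mathcal X$ of TT rank at most two, then*
$$\sum_vR_v\ge\frac{cN^2}{\varepsilon^2\log^2(N/\varepsilon)}.$$

The proof is in the Appendix. The proposition concerns the variance, and $f$ passes the corresponding test. Since steps do not increase norms, taking $\delta=\varepsilon^2$ gives mean square error $O(\varepsilon^2)$ on the squared distance between two inputs of norm at most one.

### 4.1 Comparison to related work

The table gives the known bounds on the embedding time when $d,r,\varepsilon,\delta$ are constants and $\gamma=N^{-O(1)}$.

| Map | Rank or width | Time per input |
|---|---|---|
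| CP random projection [17] | any | exponential in $N$ |
| TT random projection [4, 17] | $O(N)$ | $O(N^3)$ |
| TTStack [5] | $O(N)$ | $O(N^3)$ |
| Recursive tree sketch [1] | $\tilde O(N)$ | $\tilde O(N^2)$ |
| Calibrated projection | $\operatorname{polylog}N$ | $N\operatorname{polylog}N$ |

In this regime our bound is within logarithmic factors of the time needed to read the input. All distances between $m$ tensors are approximated in time $\tilde O(mN+m^2)$. Exact contractions take $O(m^2N)$, and the tree sketch takes $\tilde O(mN^2+m^2)$.

Linear sketches retain some advantages. They have no additive error, they support streaming updates and least squares, and their cost grows more slowly with $r$. Our gain is for tensors whose order is large compared with their rank. We have not optimized the logarithmic factors, and we make no claim about practical speed or floating-point stability.

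## 5 Proofs

### 5.1 Proof of Theorem 1: norm and expected distance

**Weighted norms.** For PSD matrices $P,P'$, define
$$\langle G,G'\rangle_{P,P'}=\operatorname{tr}\big(P^{1/2}G\,P'^{1/2}G'^\top\big),\qquad\|G\|^2_{P,P'}=\langle G,G\rangle_{P,P'}.$$
This is a symmetric PSD bilinear form. If $G$ has operator norm at most one, Cauchy–Schwarz gives
$$\|G\|^2_{P,P'}\le\tfrac12(\operatorname{tr}P+\operatorname{tr}P').\tag{2}$$
Parts (a) and (b) of the next lemma are classical [13, 16].

**Lemma 4.**

*(a) The function $(P,P')\mapsto\|G\|^2_{P,P'}$ is positively homogeneous and superadditive. Hence it is concave and monotone.*

*(b) If $P,P'$ act on $A\otimes H$, then $\|F\otimes I\|_{P,P'}\le\|F\|_{\operatorname{tr}_HP,\operatorname{tr}_HP'}$, where $\operatorname{tr}_H$ is the partial trace.*

*(c) Let $W,W'$ be symmetric random matrices with finitely many values and mean zero, such that $-P\preceq W\preceq P$ and $-P'\preceq W'\preceq P'$. Put*
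$$J(s)=\|G\|^2_{P,P'}-\mathbb E\|G\|^2_{P+sW,\,P'+sW'}.$$
*Then $0\le J(s)\le3s^2J(1)$ for $0\le s\le1/3$.*

*Proof.* Let $q_t(Z;P,P')=\operatorname{tr}(Z^\top PZ)+t\operatorname{tr}\big((G-Z)P'(G-Z)^\top\big)$. In eigenbases of $P$ and $P'$, with eigenvalues $\lambda_i$ and $\mu_j$, its minimum over $Z$ is $\sum_{ij}G_{ij}^2\,t\lambda_i\mu_j/(\lambda_i+t\mu_j)$, where $0/0=0$. Integration gives
$$\|G\|^2_{P,P'}=\frac1\pi\int_0^\infty\min_Zq_t(Z;P,P')\;t^{-3/2}\,dt.$$
Since $q_t$ is linear in $(P,P')$, part (a) follows. Restricting the minimum to matrices $Z\otimes I$ gives (b).

For (c), fix $t$. Write $q=q_t(\cdot\,;P,P')$ and $p=q_t(\cdot\,;W,W')$, and let $Z_0$ minimize $q$. With the seminorm $|Z|^2=\operatorname{tr}(Z^\top PZ)+t\operatorname{tr}(ZP'Z^\top)$, we have
$$q(Z_0+Z)=q(Z_0)+|Z|^2,\qquad p(Z_0+Z)=p(Z_0)+2\beta(Z)+b(Z),$$
where $\beta$ is linear and $|b(Z)|\le|Z|^2$. If $|Z|=0$, then $WZ=0$ and $ZW'=0$, so $\beta$ has a finite dual norm $|\beta|$. Now
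$$q(Z_0)+s\,p(Z_0)-\min(q+sp)=\max_Z\big[-2s\beta(Z)-|Z|^2-s\,b(Z)\big].$$
This is at most $s^2|\beta|^2/(1-s)$ for $s<1$, and at least $|\beta|^2/2$ for $s=1$. Take expectations, use $\mathbb E\,p(Z_0)=0$, and integrate in $t$. We obtain $J(s)\le\frac{2s^2}{1-s}J(1)$. Nonnegativity follows from (a). ∎

**The energy of a pair.** Let $\mathcal X,\mathcal X'\in A\otimes H\otimes B$ have matrices $M=UP^{1/2}$ and $M'=U'P'^{1/2}$. For matrices $F$ on $A$ and $G$ on $B$, define
$$\mathcal E(F,G)=\|F\|^2_{\mathcal X_A,\mathcal X'_A}+\|G\|^2_{P,P'}-2\langle\mathcal X,(F\otimes I\otimes G)\mathcal X'\rangle.$$
Put $\hat F=U^\top(F\otimes I)U'$. The last inner product equals $\langle\hat F,G\rangle_{P,P'}$, so
$$\mathcal E(F,G)=\Big[\|F\|^2_{\mathcal X_A,\mathcal X'_A}-\|\hat F\|^2_{P,P'}\Big]+\|\hat F-G\|^2_{P,P'}.\tag{3}$$
Since $(MM^\top)^{1/2}=UP^{1/2}U^\top$, we have $\|\hat F\|_{P,P'}=\|F\otimes I\|_{MM^\top,M'M'^\top}$. The bracket is therefore nonnegative by Lemma 4(b), and $\mathcal E\ge0$.

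Take $F=I$ in (3), and then exchange the roles of $A$ and $B$. This gives
$$\alpha_{AH}=\|U^\top U'\|^2_{P,P'},\qquad\min_G\mathcal E(I,G)=\alpha_A-\alpha_{AH},\qquad\min_F\mathcal E(F,I)=\alpha_B-\alpha_{HB}.\tag{4}$$
The first minimum is attained at $G=U^\top U'$. By (2), we also have
$$\mathcal E(I,I)\le\|\mathcal X-\mathcal X'\|^2.\tag{5}$$

For any set $S$ of modes, apply $\mathcal E(I,I)\ge0$ to the split $(S,S^c)$ with $H=\mathbb R$. It gives $\alpha_S+\alpha_{S^c}\ge2\langle\mathcal X,\mathcal X'\rangle$. Both affinities are at most $\frac12(\|\mathcal X\|^2+\|\mathcal X'\|^2)$ by (2). Hence
$$|\alpha_S-\alpha_{S^c}|\le\|\mathcal X-\mathcal X'\|^2.\tag{6}$$

**Changing the metric on $H$.** Fix a subspace $\mathcal U\subseteq H$ containing the fibers of both tensors. *In the rest of this subsection, inequalities between symmetric matrices on $H$ refer to their quadratic forms on $\mathcal U$.*

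For symmetric $Q$, put $P(Q)=M^\top(I\otimes Q)M$, and define $P'(Q)$ in the same way. For $Q\succeq0$, write $\langle\cdot,\cdot\rangle_Q$ for the form with weights $P(Q),P'(Q)$. Let $\mathcal E_Q$ be the energy of the pair obtained by multiplying mode $H$ by the square root of the compression of $Q$ to $\mathcal U$.

The marginals on $A$ and $B$ and the cross term of this pair are linear in $Q$. So $\mathcal E_Q(F,G)$ is nonnegative, homogeneous and superadditive in $Q$, and hence monotone. Moreover, if $Q=\sum_lw_lQ_l$ with $w_l\ge0$ and $Q_l\succeq0$, superadditivity of the term in $F$ gives
$$\|G\|_Q^2-\sum_lw_l\|G\|_{Q_l}^2\ \le\ \mathcal E_Q(F,G)-\sum_lw_l\,\mathcal E_{Q_l}(F,G)\ \le\ \mathcal E_Q(F,G)\tag{7}$$
for every $F$.

The next lemma describes what happens when one block is reweighted.

**Lemma 5.** *Let $\Pi$ be an orthogonal projector on $H$, let $0<\kappa\le1/8$, and let $-\kappa\Pi\preceq S\preceq\kappa\Pi$. Let $U,U'$ now be the polar factors of $\Pi M,\Pi M'$, and put*
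$$V=U\,P(\Pi+S)^{1/2},\qquad V'=U'\,P'(\Pi+S)^{1/2}.$$

*(a) The energy $\mathcal E^V$ of the pair $(V,V')$ satisfies $\mathcal E^V\ge\frac14\mathcal E_\Pi$.*

*(b) $\|V-V'\|^2=(1\pm5\kappa)\,\|\Pi M-\Pi M'\|^2$.*

*(c) Suppose that $S$ is random, with finitely many values and mean zero. Then the form $\Gamma=\langle\cdot,\cdot\rangle_\Pi-\mathbb E\langle\cdot,\cdot\rangle_{\Pi+S}$ satisfies $0\le\Gamma(G,G)\le3\kappa^2\,\mathcal E_\Pi(F,G)$ for all $F,G$.*

*Proof.* If $Q$ lies between two positive multiples of $\Pi$, then $P(Q)$ and $P(\Pi)$ have the same range. In that case $UP(Q)^{1/2}$ has polar factor $U$ and marginal $P(Q)$ on $B$.

(a) Put $Q_1=\Pi+S$, $Q_2=\frac12\Pi+S$ and $\hat F=U^\top(F\otimes I)U'$. Let $\phi(Q)$ be the squared weighted norm of $F$ with weights $\operatorname{tr}_H(UP(Q)U^\top)$ and $\operatorname{tr}_H(U'P'(Q)U'^\top)$. Lemma 4(a) and the nonnegativity of the bracket in (3) give
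$$\phi(Q_1)\ge\tfrac12\phi(\Pi)+\|\hat F\|^2_{Q_2},\qquad\|\hat F-G\|^2_{Q_1}\ge\tfrac12\|\hat F-G\|^2_\Pi.$$
Applying (3) to $\mathcal E^V$ and to $\mathcal E_\Pi$, we get
$$\mathcal E^V(F,G)\ge\tfrac12\mathcal E_\Pi(F,G)-\Big[\|\hat F\|^2_{Q_1}-\tfrac12\|\hat F\|^2_\Pi-\|\hat F\|^2_{Q_2}\Big].$$
By (7) and monotonicity, the bracket is at most
$$\big(\mathcal E_{Q_1}-\tfrac12\mathcal E_\Pi-\mathcal E_{Q_2}\big)(F,\hat F)\le\big((1+\kappa)-\tfrac12-(\tfrac12-\kappa)\big)\mathcal E_\Pi(F,\hat F)\le2\kappa\,\mathcal E_\Pi(F,G).$$
The last inequality holds because $\hat F$ minimizes $\mathcal E_\Pi(F,\cdot)$. Finally, $\frac12-2\kappa\ge\frac14$.

(b) Put $O=U^\top U'$ and $Q(s)=\Pi+sS/\kappa$ for $|s|\le1$. Define
$$w(s)=\|O-I\|^2_{Q(s)},\qquad z(s)=\operatorname{tr}P(Q(s))+\operatorname{tr}P'(Q(s))-\|O\|^2_{Q(s)}-\|I\|^2_{Q(s)}.$$
Then $h=w+z$ satisfies $h(0)=\|\Pi M-\Pi M'\|^2$ and $h(\kappa)=\|V-V'\|^2$. Monotonicity gives $|w(\kappa)-w(0)|\le\kappa w(0)$.

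The function $z$ is convex by Lemma 4(a) and nonnegative by (2). By (7), (4) and (5),
$$z(1)+z(-1)\le2z(0)+2\mathcal E_\Pi(I,O)+2\mathcal E_\Pi(I,I)\le2z(0)+4h(0).$$
Hence $z(\pm1)-z(0)\le z(0)+4h(0)$. Convexity now gives $|z(\kappa)-z(0)|\le\kappa(z(0)+4h(0))$. Adding the two bounds proves (b).

(c) Apply Lemma 4(c) with weights $P(\Pi),P'(\Pi)$, with $W=P(S)/\kappa$ and $W'=P'(S)/\kappa$, and with $s=\kappa$. Then $J(\kappa)=\Gamma(G,G)$, and (7) gives $J(1)\le\mathcal E_\Pi(F,G)$. ∎

**One step.** Let $D_{\rm in}$ and $D_{\rm out}$ be the squared distances between the two tensors before and after a calibrated step. Define the potentials
$$\Psi_{\rm in}=\alpha_B^{\rm in}-\alpha_{AH}^{\rm in},\qquad\Psi_{\rm out}=\alpha_{HB}^{\rm out}-\alpha_A^{\rm out}.$$
Each is the affinity on the processed modes minus the affinity on the unprocessed ones.

**Lemma 6.** *Suppose that the partition is $\eta$-balanced for $\mathcal U$, with $0<\eta\le1/9$. Put $\kappa=\eta/(1-\eta)$. Every outcome of the step preserves the marginals on $B$ and satisfies $D_{\rm out}=(1\pm8\eta)D_{\rm in}$. Moreover,*
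$$|\mathbb ED_{\rm out}-D_{\rm in}|\le15\kappa^2\,(\Psi_{\rm in}-\mathbb E\Psi_{\rm out}).$$

*Proof.* Identify $M_i$ with $\Pi_iM$, and put
$$S_{ij}=\frac{I-\Pi_i-(K-1)\Pi_j}K.$$
Then $P_{ij}=\frac K2P(\Pi_i+S_{ij})$, and $S_{ij}$ has average zero over $j\ne i$.

The compression of $\Pi_i$ to $\mathcal U$ is $(I+E_i)/K$, where $E_i$ has operator norm at most $\eta$. The compression of $S_{ij}$ is $-(E_i+(K-1)E_j)/K^2$. Hence $-\kappa\Pi_i\preceq S_{ij}\preceq\kappa\Pi_i$, and $\kappa\le1/8$.

Let $V_{ij},V'_{ij}$ be the matrices of Lemma 5 for $\Pi_i$ and $S_{ij}$. The step outputs $\sqrt{K/2}$ times the stack of $V_{ij}$ and $V_{ji}$. Its marginal on $B$ is $P_{ij}+P_{ji}=P$, so the norm is preserved. Lemma 5(b) gives $D_{\rm out}=(1\pm5\kappa)(1\pm\eta)D_{\rm in}$, which lies in $(1\pm8\eta)D_{\rm in}$.

Now put
$$O_i=U_i^\top U'_i,\qquad x_i=\mathcal E_{\Pi_i}(I,O_i)=\min_G\mathcal E_{\Pi_i}(I,G),\qquad y_i=\min_F\mathcal E_{\Pi_i}(F,I).$$
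Let $\Gamma_i$ be the form of Lemma 5(c) for a uniform $j\ne i$.

*The bias.* The inner product of the inputs is $\sum_i\langle O_i,I\rangle_{\Pi_i}$. The expected inner product of the outputs is $\sum_i\mathbb E_j\langle O_i,I\rangle_{\Pi_i+S_{ij}}$. Since norms are preserved and each $\Gamma_i$ is PSD,
$$|\mathbb ED_{\rm out}-D_{\rm in}|=2\Big|\sum_i\Gamma_i(O_i,I)\Big|\le\sum_i\big(\Gamma_i(O_i,O_i)+\Gamma_i(I,I)\big)\le3\kappa^2\sum_i(x_i+y_i).\tag{8}$$

*The processed side.* By superadditivity and Lemma 5(a), the energy of the output pair is at least $\frac K8(\mathcal E_{\Pi_i}+\mathcal E_{\Pi_j})$. We also have $\alpha_B^{\rm out}=\alpha_B^{\rm in}$. So (4) gives
$$\alpha_B^{\rm in}-\mathbb E\,\alpha_{HB}^{\rm out}\ge\frac14\sum_iy_i.\tag{9}$$

*The unprocessed side.* By (4) and Lemma 5(a), the affinity of $(V_{ij},V'_{ij})$ on $A$ is at least $\frac14x_i+\|O_i\|^2_{\Pi_i+S_{ij}}$. Superadditivity and Lemma 5(c) give
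$$\mathbb E\,\alpha_A^{\rm out}\ge\sum_i\Big(\big(\tfrac14-3\kappa^2\big)x_i+\|O_i\|^2_{\Pi_i}\Big).\tag{10}$$
On the other hand, (4) and the inequality $\|G\|^2_{P,P'}\ge\sum_i\|G\|^2_{\Pi_i}$ give
$$\alpha_{AH}^{\rm in}=\max_G\Big[2\sum_i\langle O_i,G\rangle_{\Pi_i}-\|G\|^2_{P,P'}\Big]\le\sum_i\|O_i\|^2_{\Pi_i}.\tag{11}$$

Since $\frac14-3\kappa^2\ge\frac15$, inequalities (9)–(11) yield $\Psi_{\rm in}-\mathbb E\Psi_{\rm out}\ge\frac15\sum_i(x_i+y_i)$. Comparing with (8) finishes the proof. ∎

**Summing over the sweep.** Each output block of a step is $M_i$ multiplied on the right by a matrix. The fibers along an unprocessed mode therefore stay in their original span, and Lemma 6 applies at every step. This proves (i).

Let $n$ be the number of modes, and let $D_t$ and $\Psi_t$ be the squared distance and the potential after $t$ steps. The output potential of one step is the input potential of the next. Summing Lemma 6 and using (6), we obtain
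$$|\mathbb ED_n-D_0|\le15\kappa^2(\Psi_0-\mathbb E\Psi_n)\le15\kappa^2(D_0+\mathbb ED_n).$$
Since $\kappa\le1/8$ and $\kappa\le9\eta/8$, it follows that
$$|\mathbb ED_n-D_0|\le\frac{30\kappa^2}{1-15\kappa^2}\,D_0\le50\eta^2D_0.$$
This proves (ii). The same argument applies to a sweep started at any intermediate mode, and it needs balance only on the modes that remain.

### 5.2 Proof of Theorem 1: concentration

Let $\mathcal X^t,\mathcal X'^t$ be the tensors after $t$ steps, and let $\mathcal F_t$ be the history of these steps. Put
$$Z_t=\|\mathcal X^t-\mathcal X'^t\|+\gamma\|\mathcal X\|.$$
This quantity is positive by Lemma 6.

**Bound on the conditional variance.** Condition on $\mathcal F_t$. Let $\Phi_t$ be the rest of the sweep and let $\Delta=\mathcal X'^t-\mathcal X^t$. Parts (i) and (ii) hold for $\Phi_t$ on the whole span of $\mathcal X^t$ and $\Delta$. For $s>0$, define
$$u(s)=\frac{\Phi_t(\mathcal X^t+s\Delta)-\Phi_t(\mathcal X^t)}s,\qquad v(s)=\frac{\Phi_t(\mathcal X^t+2s\Delta)-\Phi_t(\mathcal X^t+s\Delta)}s.$$
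We have $u(2s)=\frac12(u(s)+v(s))$. The parallelogram identity and (ii) give
$$\mathbb E\|u(2s)-u(s)\|^2=\tfrac12\mathbb E\|u(s)\|^2+\tfrac12\mathbb E\|v(s)\|^2-\mathbb E\|u(2s)\|^2\le100\eta^2\|\Delta\|^2.$$
By (i), $\big|\|u(s)\|-\|\Delta\|\big|\le2\|\mathcal X\|/s$ for every outcome.

Let $\ell=\lceil\log_2(1/\eta\gamma)\rceil$, and pass from $u(1)$ to $u(2^\ell)$ in $\ell$ doublings. Since $Z_n-Z_t=\|u(1)\|-\|\Delta\|$, we obtain
$$\mathbb E\big[(Z_n-Z_t)^2\mid\mathcal F_t\big]^{1/2}\le10\eta\ell\,\|\Delta\|+2\eta\gamma\|\mathcal X\|\le aZ_t.\tag{12}$$

**Bound on the tails.** The martingale $Y_t=\mathbb E[Z_n\mid\mathcal F_t]$ satisfies $|Y_t-Z_t|\le aZ_t$ by (12). For a stopping time $\tau\le n$, Kolmogorov's maximal inequality and (12) give
$$\mathbb P\Big(\max_{t\ge\tau}|Y_t-Y_\tau|>2aZ_\tau\ \Big|\ \mathcal F_\tau\Big)\le\frac14.$$
Outside this event, for all $t\ge\tau$,
$$\frac{1-3a}{1+a}\le\frac{Z_t}{Z_\tau}\le\frac{1+3a}{1-a}.$$
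As $a\le1/10$, this implies $|\log(Z_t/Z_\tau)|\le5a$.

Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $t>\tau_l$ with $|\log(Z_t/Z_{\tau_l})|>5a$. The probability that $\tau_q$ exists is at most $4^{-q}$.

We have $40\eta\le a\le1/10$. By Lemma 6, one step changes $\log Z_t$ by at most $-\log(1-8\eta)\le a$. Thus $\log Z_t$ changes by at most $6a$ between consecutive stopping times. If $\tau_q$ does not exist, then $|\log(Z_n/Z_0)|\le6aq$. This proves (iii). ∎

### 5.3 Proof of Theorem 2

It remains to check that the random partitions are balanced. This is the usual analysis of subsampled Hadamard transforms [1, 9, 19].

We use the matrix Chernoff bound for sampling without replacement [19, Theorem 2.2]. Consider a finite family of PSD $s\times s$ matrices of operator norm at most $b$. Let $Y$ be the sum of a uniformly random subfamily of fixed size, and suppose that $\mathbb EY=\mu I$. Then, for $0<\eta<1$, all eigenvalues of $Y$ lie in $(1\pm\eta)\mu$ except with probability at most $2s\exp(-\eta^2\mu/3b)$.

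**Lemma 7.** *Let $\mathcal U\subseteq\mathbb R^D\otimes\mathbb R^D$ have dimension $s$, and let $0<\delta'<1/2$. Apply the random signs and Hadamard transforms of Definition 2. If $R\ge Cs\eta^{-2}\log^3(D/\delta')$, then a uniform partition into blocks of size $R/2$ is $\eta$-balanced for the transformed subspace with probability at least $1-\delta'$.*

*Proof.* Fix an orthonormal basis of $\mathcal U$. Each coordinate of a transformed basis vector is a bilinear form in two independent sign vectors, whose coefficient matrix has Frobenius norm $1/D$. Two applications of Khintchine's inequality, together with Minkowski's inequality, bound its $L^{2p}$ norm by $2p/D$.

The squared norm of a row of the transformed basis matrix therefore has $L^p$ norm at most $4p^2s/D^2$. Take $p=\lceil\log(2D^2/\delta')\rceil$. By Markov's inequality, all squared row norms are at most $b=11p^2s/D^2$ with probability at least $1-\delta'/2$.

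Apply the Chernoff bound to each block, with $\mu=1/K=R/2D^2$. The probability that some block fails is at most $2sK\exp(-\eta^2R/66p^2s)$. Since $s,K\le D^2$, this is at most $\delta'/2$. ∎

We now choose the parameters. Take $q=\lceil\log_4(4T/\delta)\rceil$ and $\eta=c\varepsilon/L^3$, and define $a$ as in Theorem 1. Both $q$ and $T$ are $O(L)$, and $\log(1/\eta\gamma)=O(L+\log(1/c))$. For a small enough constant $c$, we therefore have $6aqT\le\varepsilon/4$.

Take $\delta'=\delta/8N$, and let $R$ be the least power of two above $C'r^2\varepsilon^{-2}L^9$. In every round $\log(D/\delta')=O(L+\log C')$. For a large enough constant $C'$, Lemma 7 applies to all $s\le2r^2$.

Condition on the earlier rounds. The two current tensors have TT rank at most $r$, so their fibers along a merged mode span a space of dimension at most $2r^2$. There are fewer than $2N$ merged modes in all. Hence every partition is balanced for the corresponding space, except with probability $\delta/4$.

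Given the signs and balanced partitions of a round, Theorem 1 applies to its sweep. Part (iii) fails in some round with probability at most $T4^{-q}\le\delta/4$. Padding, rotating and merging are isometries, and each of these sweeps preserves $\|\mathcal X\|$.

Let $y,y'\in\mathbb R^R$ be the vectors obtained after the last round, and put $Z=\|\mathcal X-\mathcal X'\|+\gamma\|\mathcal X\|$. With probability at least $1-\delta/2$,
$$\big|\,\|y-y'\|-\|\mathcal X-\mathcal X'\|\,\big|\le(e^{\varepsilon/4}-1)Z\le0.3\,\varepsilon Z.$$
With $k=O(\varepsilon^{-2}\log(2/\delta))$, the Gaussian matrix changes $\|y-y'\|$ by at most $\frac\varepsilon4\|y-y'\|\le0.4\,\varepsilon Z$, except with probability $\delta/2$. This proves the distortion bound. The running time follows from (1). ∎

## 6 Conclusion

Low rank tensors can be embedded obliviously in time nearly linear in their order. The growth of the rank with $N$ in tensorized random projections comes from fluctuations that linear tree-structured sketches cannot avoid, and calibration removes them.

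We do not know whether the additive term in Theorem 2 can be eliminated, or whether the factor $r^5$ can be reduced to the $r^3$ of one exact contraction. It would also be useful to extend the sweep to inputs given by general tree tensor networks.

## Appendix A: Proof of Proposition 3

Restricting each mode to two coordinates, we may assume $d=2$. Extend $g$ complex-linearly. Let $x=x_1\otimes\cdots\otimes x_N$, where the factors are independent uniform unit vectors of $\mathbb C^2$, independent of $g$.

**Upper bound on the fourth moment.** The real and imaginary parts of $x$ have TT rank at most two, and $\|gx\|^2=\|g\operatorname{Re}x\|^2+\|g\operatorname{Im}x\|^2$. For fixed $x$, this has mean $1$ and standard deviation at most $\varepsilon$. Hence
$$\mathbb E\|gx\|^4\le1+\varepsilon^2.\tag{13}$$

**Separated nodes.** Choose an integer $\ell=O(\log(N/\varepsilon))$ such that $(N+1)^2(2\sqrt2/3)^\ell\le\varepsilon^2$. By assumption, $N\ge2\ell$.

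Going up the tree, mark a node as soon as it has at least $\ell$ leaves that are not below a previously marked node. Each marked node accounts for fewer than $2\ell$ new leaves, and fewer than $\ell$ leaves remain at the end. So there are $n\ge N/4\ell$ marked nodes.

Let $T_1,\dots,T_n$ be their full sets of leaves and $R_1,\dots,R_n$ their widths. Put $T_0=\emptyset$ and $R_0=1$. Any two of these sets differ in at least $\ell$ elements.

**Lower bound on the fourth moment.** Let $G=g^\top g$, and let $G_S$ be its partial trace onto a set $S$ of modes. For each factor, $\mathbb E(x_ix_i^*)^{\otimes2}=(I+\mathrm{swap})/6$. Therefore
$$\mathbb E_x\|gx\|^4=6^{-N}\sum_S\operatorname{tr}G_S^2\ \ge\ 6^{-N}\sum_S\frac{(\operatorname{tr}G)^2}{\operatorname{rank}G_S},$$
where the right side is read as $0$ if $g=0$.

The rank of $G_S$ is the rank of a matricization of $g$. It is at most $R_j$ when $S=T_j$, and moving one mode across the split changes it by a factor of at most two. Thus $\operatorname{rank}G_S\le R_j2^{|S\triangle T_j|}$ for every $j$. The expected isometry property gives $\mathbb E(\operatorname{tr}G)^2\ge4^N$.

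Let $\mu_j(S)=(2/3)^N2^{-|S\triangle T_j|}$. This is the law of the set obtained from $T_j$ by flipping the membership of each mode independently with probability $1/3$. We obtain
$$\mathbb E\|gx\|^4\ \ge\ \sum_S\max_j\frac{\mu_j(S)}{R_j}\ \ge\ \sum_{j=0}^n\frac1{R_j}-\sum_{i<j}\sum_S\sqrt{\mu_i(S)\mu_j(S)}.$$
The second inequality uses $\max_jb_j\ge\sum_jb_j-\sum_{i<j}\min(b_i,b_j)$ for nonnegative $b_j$, together with $R_j\ge1$.

The inner sum equals $(2\sqrt2/3)^{|T_i\triangle T_j|}$, so the subtracted term is at most $\varepsilon^2$. Comparing with (13) gives $\sum_{j=1}^n1/R_j\le2\varepsilon^2$. By Cauchy–Schwarz,
$$\sum_{j=1}^nR_j\ge\frac{n^2}{2\varepsilon^2}\ge\frac{N^2}{32\,\varepsilon^2\ell^2}.\qquad∎$$
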